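# Chain-Rule Backstepping for Two-Stage Fractional-Order Systems: Sharp Growth Thresholds and Finite Escape Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Wen and Zou design a backstepping controller for Caputo systems by differentiating the virtual control with the ordinary chain rule and treating the error as bounded. We study the effect of this error on the regulation of two-stage plants of order $0<\alpha<1$.

First let the parameters be known, let the first-stage nonlinearity $f$ be odd, and let $H(x)=f(x)/x-f'(x)$ be nondecreasing for $x>0$. Then some choice of gains keeps all solutions bounded if and only if $H$ is bounded. For every choice of gains, some solution escapes in finite time if and only if $\int_1^\infty x^{-1}(1+H(x))^{-1/\alpha}dx<\infty$. The corresponding thresholds for $-f$ are $x\log x$ and $x\log^{1+\alpha}x$. If instead $f$ is odd and convex on $[0,\infty)$ and $\alpha\le1/2$, the static controller globally stabilizes the undisturbed plant, whatever the growth of $f$.

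For the fully adaptive controller, with any order and any positive scalar gains, we construct a smooth plant with sublinear nonlinearities and a bounded disturbance for which the closed loop escapes in finite time.

## 1 Introduction

The Caputo derivative of a signal depends on its whole past, and it does not obey the ordinary chain rule. In Lyapunov analysis one can often use an inequality instead, as was shown for quadratic functions in [2] and for convex functions in [3]; see [4] for recent progress on the direct method. Backstepping needs more, because the derivative of each virtual control has to be cancelled by the next one.

Several designs therefore approximate this derivative. Fuzzy systems are used in [5]. Li, Wen and Zou [1], motivated by Jumarie's formulas [6], use the ordinary chain rule and add adaptive terms to compensate for the error and for a disturbance. Both designs take the approximation error to be bounded. However, the error is produced by the closed loop whose boundedness is to be proved.

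Jumarie's formula is known to be false as an identity [7, 8]. This does not decide whether a feedback built on it works, since feedback can tolerate large errors. On the other side, blow-up is understood for scalar equations $\mathcal D^\alpha y=G(y)$ with positive nondecreasing $G$, where it is governed by an Osgood integral [9, 10]. That theory does not cover the present loop, which has several states and is driven by a functional of the past that vanishes on constant histories. We know of no earlier criterion for when chain-rule backstepping is safe.

This paper gives such criteria for the regulation of two-stage plants.

1. For known parameters and odd $f$ with nondecreasing $H$, Theorem 1 gives necessary and sufficient conditions both for boundedness under suitable gains and for finite escape.
2. For known parameters and $\alpha\le1/2$, Theorem 2 shows that the static controller tolerates odd nonlinearities of the opposite curvature. In this setting Corollary 1 classifies all polynomials of degree at least two.
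3. For the unmodified adaptive controller of [1], Theorem 3 constructs a plant with first regressor $(\cos x_1,\sin x_1)$ that escapes in finite time. So the bounded-error premise of [1] can fail, and without it Theorem 1 of [1] is false.

Section 2 contains the preliminaries and the problem. Section 3 derives the error system and proves the results. Section 4 gives examples, and Section 5 concludes.

## 2 Preliminaries and Problem Formulation

### 2.1 Preliminaries

*Definition 1:* For $\nu>0$ let $I^\nu h(t)=\Gamma(\nu)^{-1}\int_0^t(t-s)^{\nu-1}h(s)\,ds$. For $0<\nu<1$, the Caputo equation $\mathcal D^\nu y=h$ means that $h$ is continuous and $y=y(0)+I^\nu h$. We abbreviate $\mathcal D=\mathcal D^\alpha$, extend $y$ by $y(0)$ to negative times, and put
$$\mu_\nu(s)=\frac{\nu\,s^{-1-\nu}}{\Gamma(1-\nu)},\qquad \mu=\mu_\alpha .$$

The definition gives
$$|y(t)-y(s)|\le \frac{2(t-s)^\nu}{\Gamma(1+\nu)}\max_{[0,t]}|\mathcal D^\nu y|,\qquad 0\le s\le t. \tag{1}$$

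*Lemma 1* [11, Theorem 5.2]: A function $y\in C[0,T]$ has a continuous derivative $\mathcal D^\nu y$ if and only if $t^{-\nu}(y(t)-y(0))$ has a finite limit at $0$ and
$$\sup_{0<t\le T}\Big|\int_{\vartheta t}^t(y(t)-y(s))\mu_\nu(t-s)\,ds\Big|\to0\quad\text{as }\vartheta\uparrow1 .$$
In that case, with the integral improper at $s=t$,
$$\mathcal D^\nu y(t)=\int_{-\infty}^t(y(t)-y(s))\,\mu_\nu(t-s)\,ds,\qquad t>0. \tag{2}$$

In particular, if $t>0$ and $y(t)=\max_{[0,t]}y$, then
$$\mathcal D^\nu y(t)\ge \frac{y(t)-y(0)}{\Gamma(1-\nu)\,t^{\nu}}. \tag{3}$$

The next identity is known; compare [3, 12].

*Lemma 2:* For $F\in C^2(\mathbb R^N)$ let $B_F(y,x)=F(y)-F(x)-F'(x)(y-x)$. If $\mathcal Dx$ is continuous, then so is $\mathcal DF(x)$, and
$$\mathcal DF(x)(t)=F'(x(t))\,\mathcal Dx(t)-\int_{-\infty}^tB_F(x(s),x(t))\,\mu(t-s)\,ds .$$
In particular, $\mathcal D|x|^2\le2x^{\mathrm T}\mathcal Dx$.

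*Proof:* By (1), $B_F(x(s),x(t))=O(|t-s|^{2\alpha})$. Hence $F(x)$ satisfies the conditions of Lemma 1, and (2) gives the identity. ∎

*Lemma 3* [13]: For $A>0$ let $E_A(t)=\mathrm E_\alpha(-At^\alpha)$ and $e_A=-E_A'/A=t^{\alpha-1}\mathrm E_{\alpha,\alpha}(-At^\alpha)$, where $\mathrm E$ denotes the Mittag-Leffler functions. Then $e_A>0$, $\int_0^\infty e_A=1/A$, and $(1+t)^\alpha E_A(t)$ lies between two positive constants. The solution of $\mathcal Dy+Ay=h$ is $y=y(0)E_A+e_A*h$.

Consequently $\mathcal DU\le-A(U-h)$ implies $U\le\max\{U(0),\sup h\}$. If this inequality holds for all large $t$, then $\limsup U\le\limsup h$.

### 2.2 Problem Formulation

Let $0<\alpha<1$. We consider the plant of [1] with two stages, unit input gain and zero reference:
$$\mathcal Dx_1=x_2+\phi_1^{\mathrm T}(x_1)\theta_1,\qquad \mathcal Dx_2=u+\phi_2^{\mathrm T}(x_1,x_2)\theta_2+d(t). \tag{4}$$
The regressors $\phi_i$ are smooth, and $d$ is continuous and bounded.

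The design of [1] uses two estimates of $\theta_1$, which we call $p$ and $q$. Put
$$\alpha_1=-c_1x_1-\phi_1^{\mathrm T}p,\qquad z=x_2-\alpha_1,\qquad k=c_1+\phi_1'(x_1)^{\mathrm T}p .$$
Let $sg(z,\epsilon)=z/\sqrt{z^2+\epsilon^2}$, where $\epsilon(t)$ is a decaying exponential. With scalar adaptation gains, the controller is
$$u=-x_1-c_2z-\phi_2^{\mathrm T}\hat\theta_2-k(x_2+\phi_1^{\mathrm T}q)-\gamma_1|\phi_1|^2x_1-\hat\rho-\hat D\,sg(z,\epsilon), \tag{5}$$
$$\mathcal Dp=\gamma_1x_1\phi_1,\quad \mathcal Dq=\gamma_2zk\phi_1,\quad \mathcal D\hat\theta_2=\gamma_2z\phi_2,\quad \mathcal D\hat\rho=\lambda z,\quad \mathcal D\hat D=\eta z\,sg(z,\epsilon). \tag{6}$$
Throughout, $c_1,c_2>0$ and $\hat\rho(0)=\hat D(0)=0$. The *chain-rule error* is
$$\rho=\frac{\partial\alpha_1}{\partial x_1}\mathcal Dx_1+\frac{\partial\alpha_1}{\partial p}\mathcal Dp-\mathcal D\alpha_1 .$$

We distinguish three closed loops.

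- The *adaptive loop* has $\gamma_1,\gamma_2,\lambda,\eta>0$.
- The *known-parameter loop* has $\gamma_1=\gamma_2=0$, $p=q=\theta_1$, $\hat\theta_2=\theta_2$, and arbitrary $\lambda,\eta\ge0$. It retains the two estimates intended to compensate for $\rho$ and $d$.
- The *static loop* is the known-parameter loop with $\lambda=\eta=0$. Its control law is the classical backstepping law.

Each has a unique solution on a maximal interval $[0,T_{\max})$, and the solution is unbounded if $T_{\max}<\infty$ [14, Chapter 12]. We then say that it *escapes*. The problem is to decide when solutions are bounded and when they escape.

*Remark 1:* Suppose that $|d+\rho|\le N$ along a solution of the adaptive loop. As in [1], the function
$$2V=x_1^2+z^2+\frac{|p-\theta_1|^2}{\gamma_1}+\frac{|q-\theta_1|^2+|\hat\theta_2-\theta_2|^2}{\gamma_2}+\frac{\hat\rho^2}{\lambda}+\frac{(\hat D-N)^2}{\eta}$$
satisfies $\mathcal DV\le N(|z|-z\,sg(z,\epsilon))\le N\epsilon$. Since $I^\alpha\epsilon$ is bounded, so is the solution. Escape therefore forces $\rho$ to be unbounded. It cannot occur for $\alpha=1$, where $\rho=0$.

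## 3 Error System and Stability Analysis

### 3.1 Error System

In the known-parameter loop put
$$f=\phi_1^{\mathrm T}\theta_1,\quad x=x_1,\quad v=x_2+f(x_1),\quad a=c_1+c_2,\quad b=1+c_1c_2 .$$
Then $z=v+c_1x$, and (4)–(6) give
$$\mathcal Dx=v,\qquad \mathcal Dv=\rho+\Delta,\qquad \Delta=-av-bx+d-\hat\rho-\hat D\,sg(z,\epsilon), \tag{7}$$
with $|\hat\rho|+|\hat D|\le(\lambda+\eta)I^\alpha|z|$. By Lemma 2,
$$\rho(t)=\mathcal Df(x)-f'(x)v=-\int_{-\infty}^tB_f(x(s),x(t))\,\mu(t-s)\,ds . \tag{8}$$

*Definition 2:* For $x_*\in\mathbb R$ and $y>0$ let
$$H_{x_*}(y)=\frac{f(x_*+y)-f(x_*)}{y}-f'(x_*+y).$$
For a nonnegative function $H$ let
$$\mathcal O(H)=\int_1^\infty\frac{dy}{y\,(1+H(y))^{1/\alpha}} .$$

Write $H=H_{x_*}$, $g(y)=-f(x_*+y)$ and $G(y)=yH(y)$. Then
$$G(y)=B_g(0,y)=\int_0^ys\,g''(s)\,ds .$$
Suppose that $H$ is nondecreasing. Since $H(0^+)=0$, the function $G$ is nondecreasing, so $g$ is convex on $[0,\infty)$. Moreover, for $0\le y\le x/4$,
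$$B_g(y,x)=\int_y^x(s-y)g''(s)\,ds\ge\tfrac12\big(G(x)-G(x/2)\big)\ge\tfrac14G(x). \tag{9}$$

Thus a state well above its recent values produces a large error $\rho$, which in turn raises the state. The next lemma shows that this process sustains itself.

*Lemma 4:* Let $H=H_{x_*}$ be nondecreasing and unbounded. Consider the known-parameter loop with any gains and any $d$. If $x_1(0)=x_*$ and $x_2(0)$ is large enough, then the solution escapes or $x_1(t)\to\infty$ as $t\to\infty$. If $\mathcal O(H)<\infty$, it escapes.

*Proof:* In this proof $x$ denotes $x_1-x_*$. Put $\sigma=v-x-1$ and $A=a+1$.

*Step 1: Estimates while $\sigma\ge0$.* Suppose that $\sigma\ge0$ on $[0,t]$. Iterating $x=I^\alpha(\sigma+1+x)$ gives $x\ge I^\alpha\sigma\ge0$. Hence $v\ge1+x$, $|z|\le Cv$, and $|\hat\rho|+|\hat D|\le CI^\alpha v=Cx$. By (7),
$$\mathcal D\sigma+A\sigma\ge\rho-C_0(1+x), \tag{10}$$
where $C_0>0$ depends only on the gains, $x_*$ and $\sup|d|$.

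Also $\rho(t)=\int_{-\infty}^t B_g(x(s),x(t))\mu(t-s)\,ds$ has a nonnegative integrand. Keeping only $s<0$, we obtain
$$\rho\ge\kappa_1G(x)\quad\text{for }t\le3,\qquad \kappa_1:=\mu(3)/16. \tag{11}$$

*Step 2: A partition of time.* The kernel $K=I^\alpha e_A$ is positive, and $K(s)\ge cs^{2\alpha-1}$ on $(0,3]$ for some $c>0$. Choose $\kappa_2>0$ such that
$$\tfrac12K(s)\ge\kappa_2\ell^{2\alpha-1}\quad\text{whenever }0<\ell\le1,\ \ \ell/2\le s\le3\ell .$$
Choose $R\ge1$ with $\kappa_1H(R)\ge5C_0$ and $\kappa_1\kappa_2H(R)\ge4$. Define $R_j=2^jR$, $\ell_0=\ell_1=\ell_2=1$, and
$$\ell_j=\max\big\{\ell_{j-1}/2,\ (H(R)/H(R_j))^{1/\alpha}\big\},\qquad j\ge3 .$$
Then $\ell_j/2\le\ell_{j+1}\le\ell_j$ and $\kappa_1\kappa_2\ell_j^\alpha H(R_j)\ge4$.

Let $J_0=[0,1],J_1,J_2,\dots$ be consecutive closed intervals of lengths $\ell_j$, and let $t_\infty=\sum\ell_j$. If $\mathcal O(H)<\infty$, then $\sum H(R_j)^{-1/\alpha}<\infty$, and so $t_\infty<\infty$.

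*Step 3: Continuation.* Let $\sigma(0)>0$. Suppose there is a first time $t_*<\min\{T_{\max},t_\infty\}$ at which either $\sigma=0$, or $t_*\ge1$ and $\rho\le2C_0(1+x)$.

Before $t_*$, the right side of (10) is at least $\rho/2$ for $t\ge1$. By (11), it is at least $\rho/2-C_1$ for $t<1$, where
$$C_1=\sup_{y\ge0}\big(C_0(1+y)-\tfrac12\kappa_1G(y)\big)<\infty .$$
By Lemma 3, $\int_0^{\min\{t,1\}}e_A(t-s)\,ds\le CE_A(t)$. So if $\sigma(0)$ is large, independently of $t_*$, then on $[0,t_*]$
$$\sigma\ge\tfrac12\sigma(0)E_A+\tfrac12e_A*\rho>0,\qquad x\ge\tfrac12\sigma(0)I^\alpha E_A+\tfrac12K*\rho . \tag{12}$$

We claim that for $j\ge1$,
$$x\ge R_j\quad\text{and}\quad\rho\ge\kappa_1\ell_j^{-\alpha}G(x)\qquad\text{on }J_j\cap[0,t_*]. \tag{13}$$
For $j=1,2$ this follows from (11) and (12), after enlarging $\sigma(0)$.

Assume (13) for $j$. Let $t\in J_{j+2}\cap[0,t_*]$, and let $m_j\ge R_j$ be the mean of $x$ on $J_j$. For $s\in J_j$ we have $\ell_j/2\le t-s\le3\ell_j$. Hence (12) gives
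$$x(t)\ge\kappa_2\ell_j^{2\alpha-1}\int_{J_j}\rho\ge\kappa_1\kappa_2\ell_j^\alpha H(R_j)\,m_j\ge4m_j\ge R_{j+2}.$$
The function $B_g$ is convex in its first argument on $[0,\infty)$. Jensen's inequality and (9) give
$$\rho(t)\ge\mu(3\ell_j)\,\ell_j\,B_g(m_j,x(t))\ge4\kappa_1\ell_j^{-\alpha}G(x(t))\ge\kappa_1\ell_{j+2}^{-\alpha}G(x(t)).$$
This proves (13).

By (12), $\sigma(t_*)>0$. If $t_*\ge1$, then (13) gives $\rho\ge5C_0x>2C_0(1+x)$ at $t_*$. Thus $t_*$ does not exist, and the same induction gives $x\ge2^jR$ on $J_j\cap[0,T_{\max})$ for all $j\ge1$.

If $t_\infty<\infty$, this forces $T_{\max}\le t_\infty$. If $t_\infty=T_{\max}=\infty$, it gives $x\to\infty$. ∎

In the adaptive loop the instability will come from the phase of a fractional integral. The following estimate is an instance of the classical endpoint method [15].

*Lemma 5:* Let $\beta>0$ and $\tau=T-t$. Let $X$ be real and continuous on $[0,T)$ and equal to $\tau^{-\beta}$ on $[T/2,T)$. If $s>\alpha$ and $\omega=(s-\alpha)/\beta\ne1$, then as $t\uparrow T$,
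$$I^\alpha(\tau^{-s}e^{iX})=(i\beta)^{-\alpha}X^{\omega-\alpha}e^{iX}+O(X^{\omega-1})+O(1).$$

*Proof:* The interval $[0,T/2]$ contributes $O(1)$. On the rest, substitute $X(t')=(1-y)X(t)$. With $Y=1-X(T/2)/X(t)$, this gives
$$\frac{X^\omega e^{iX}}{\beta^\alpha\Gamma(\alpha)}\int_0^Yy^{\alpha-1}W(y)e^{-iXy}dy,\qquad W(y)=\Big[\frac{\beta((1-y)^{-1/\beta}-1)}{y}\Big]^{\alpha-1}(1-y)^{\frac{s-1}\beta-1}.$$
The function $W$ is smooth on $[0,1)$ and $W(0)=1$. Near $1$ we have $W=O((1-y)^{\omega-1})$ and $W'=O((1-y)^{\omega-2})$.

Now $\int_0^Yy^{\alpha-1}e^{-iXy}dy=\Gamma(\alpha)(iX)^{-\alpha}+O(X^{-1})$. The remaining amplitude $y^{\alpha-1}(W-1)$ vanishes at $0$ and has an integrable derivative there. One integration by parts bounds its contribution to the integral by $O(X^{-1}+X^{-\omega})$. ∎

### 3.2 Main Results

**Theorem 1:** *Let $f$ be odd and let $H=H_0$ be nondecreasing. The known-parameter loop falls into exactly one of the following cases.*

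*(i) $H\le\bar h<\infty$. Then the static loop with $c_1=c_2\ge\max\{1,48\bar h\}$ has only bounded solutions. If $d=0$, its origin is globally asymptotically stable.*

*(ii) $H$ is unbounded and $\mathcal O(H)=\infty$. Then, for all gains and all $d$, no solution escapes, but $x_1(t)\to\infty$ whenever $x_1(0)=0$ and $x_2(0)$ is large enough.*

*(iii) $\mathcal O(H)<\infty$. Then, for all gains and all $d$, the solution escapes whenever $x_1(0)=0$ and $x_2(0)$ is large enough.*

*Proof:* By Lemma 4, it remains to prove (i) and the absence of escape in (ii).

*Step 1: Removing $\rho$.* Let $g=-f$. For a constant $M>0$ put
$$g_M(y)=g(y)-g'(M)y,\qquad w=v+g_M(x),\qquad \kappa=g'(M)-g'(x).$$
By (7) and (8),
$$\mathcal Dw=\Delta-\kappa v. \tag{14}$$
The function $g'$ is even and nondecreasing on $[0,\infty)$, so $g_M$ is odd and nonincreasing on $[-M,M]$. Hence
$$\kappa\ge0\quad\text{and}\quad|g_M(x)|\le|g_M(M)|=G(M)\qquad\text{whenever }|x|\le M. \tag{15}$$

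*Step 2: No escape when $\mathcal O(H)=\infty$.* Suppose that $T_{\max}<\infty$. Let $M\ge1$ and $|x|\le M$ on $[0,t]$. Put $Y=|v(0)|+G(M)+I^\alpha|\Delta|$, so that $w(0)\le Y(0)$.

At a positive maximum of $w-Y$ on $[0,t]$, (3) would give $\mathcal D(w-Y)>0$. But $v>0$ there by (15), so (14) gives $\mathcal D(w-Y)\le0$. Hence $w\le Y$, and likewise $-w\le Y$. Therefore
$$|v|\le|v(0)|+2G(M)+I^\alpha|\Delta|\quad\text{on }[0,t].$$
Since $T_{\max}<\infty$, we have $|\Delta|\le C(M+|v|+I^\alpha|v|)$ and $I^{2\alpha}|v|\le CI^\alpha|v|$. The fractional Gronwall inequality [13] yields
$$\max_{[0,t]}|v|\le CM(1+H(M)), \tag{16}$$
with $C$ independent of $t$ and $M$.

If $x$ were bounded, (16) would bound the whole solution. So for all large $j$ there is a first time $s_j<T_{\max}$ with $|x(s_j)|=2^j$. By (1) and (16),
$$2^{j-1}\le C\,2^j\big(1+H(2^j)\big)(s_j-s_{j-1})^\alpha .$$
Thus $\sum_j(1+H(2^j))^{-1/\alpha}<\infty$, which means $\mathcal O(H)<\infty$.

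*Step 3: Proof of (i).* Let $c=c_1=c_2$. For $0<|x|\le M$ put $\Lambda=1+\log(M/|x|)$. The identities $g'(y)=H(y)+g(y)/y$ and $(g(y)/y)'=H(y)/y$ give
$$\kappa\le\bar h\Lambda,\qquad|g_M(x)|\le\bar h\Lambda|x|.$$
Since $\Lambda^3x^2\le2M^2$ and $c\ge\bar h$, it follows that
$$\kappa\,(cx+g_M(x))^2\le8c^2\bar hM^2. \tag{17}$$
This also holds at $x=0$.

Put $\xi=cx$, $\zeta=w+cx$ and $U=\xi^2+\zeta^2$. Then $v=\zeta-\xi-g_M$ and
$$\mathcal D\xi=c(\zeta-\xi-g_M),\qquad\mathcal D\zeta=-c\zeta+cg_M-\xi/c+d-\kappa v .$$
Lemma 2 gives
$$\tfrac12\mathcal DU\le-cU+(c-c^{-1})\xi\zeta+cg_M(\zeta-\xi)+\zeta d-\kappa\zeta(\zeta-\xi-g_M).$$
When $|x|\le M$, (15) and (17) bound the last four terms, in order, by
$$\frac{cU}2,\qquad\frac{cU}8+4c\bar h^2M^2,\qquad\frac{cU}8+\frac{2d^2}c,\qquad2c^2\bar hM^2 .$$
As $c\ge48\bar h$, we obtain
$$\mathcal DU\le-\frac c2\Big(U-\frac{c^2M^2}2-\frac{8d^2}{c^2}\Big)\qquad\text{whenever }|x|\le M. \tag{18}$$

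Take $M=\max_{[0,t]}|x|$, which we may assume positive. By Lemma 3,
$$c^2M^2\le\max_{[0,t]}U\le\max\Big\{U(0),\ \frac{c^2M^2}2+\frac{8\sup d^2}{c^2}\Big\}.$$
Also $\sqrt{U(0)}\le|v(0)|+2c|x(0)|+cM/48$. Hence $M$, $\sqrt U$ and $|v|$ are at most $C(|x(0)|+|v(0)|+\sup|d|)$, uniformly in $t$. This proves boundedness, and stability when $d=0$.

Finally let $d=0$, and take any $M>\limsup|x|$. Then (18) holds for large $t$, so $c^2\limsup x^2\le\limsup U\le c^2M^2/2$. Letting $M\downarrow\limsup|x|$ shows that $x\to0$. Letting $M\downarrow0$ then shows that $v\to0$. ∎

Nonlinearities of the opposite curvature behave differently.

**Theorem 2:** *Let $\alpha\le1/2$, and consider the static loop with any $c_1,c_2>0$.*

*(i) Suppose there is $R\ge0$ such that $xB_f(y,x)\ge0$ whenever $|x|\ge R$ and $|y|\le|x|$. Then all solutions are bounded.*

*(ii) If $f$ is odd and convex on $[0,\infty)$ and $d=0$, the origin is globally asymptotically stable.*

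*Proof:* Let $L_\nu y$ denote the right side of (2) for $\nu<1$, and let $L_1y=y'$. Apply $L_{2\alpha}$ to
$$x=x(0)+\frac{v(0)\,t^\alpha}{\Gamma(1+\alpha)}+I^{2\alpha}\mathcal Dv .$$
By (7), for $t>0$,
$$L_{2\alpha}x+aL_\alpha x+bx=\rho+d+\frac{v(0)}{\Gamma(1-\alpha)\,t^{\alpha}}. \tag{19}$$

(i) Let $M=\max\{R,\ \sup|d|/b,\ |x(0)|+|v(0)|/a\}$. Suppose that $x(t)=\max_{[0,t]}|x|>M$. Then $L_{2\alpha}x\ge0$, $bx>d$, and $\rho\le0$ by (8). By (3), $aL_\alpha x$ is at least the last term of (19). This contradicts (19). Negative extrema are treated in the same way, so $|x|\le M$.

Let $f_*=\min_{[-M,M]}f'$, $\tilde f(y)=f(y)-f(0)-f_*y$ and $w=v-\tilde f(x)$. Then
$$\mathcal Dw=-\big(a+f'(x)-f_*\big)\big(w+\tilde f(x)\big)-bx+d .$$
Hence $\mathcal Dw^2\le-aw^2+C(x^2+d^2)$, where $C$ stays bounded for bounded $M$. By Lemma 3, $v$ is bounded.

(ii) For $x\ge0$ and $y\ge-x$,
$$B_f(y,x)=\int_y^x\big(f'(x)-f'(s)\big)ds\ge0. \tag{20}$$
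So (i) applies with $R=0$. Its estimates give stability, and show that $x\to0$ implies $v\to0$.

Suppose that $\bar x=\limsup|x|>0$. By symmetry we may take $t_n\to\infty$ with $x(t_n)\to\bar x$. Fix $0<\delta<\bar x/4$, and choose $T_0$ such that $|x|\le\bar x+\delta/2$ on $[T_0,\infty)$. Fix a smooth function $0\le\psi\le1$, supported in $[-1,1]$, with $\psi(0)=1$.

For large $n$, the function $x+\delta\psi(\cdot-t_n)$ attains its maximum over $[T_0,\infty)$ at a point $s_n$ with $|s_n-t_n|\le1$ and $x(s_n)\ge x(t_n)>\bar x-\delta/2$. Times before $T_0$ contribute $o(1)$ to (2) and (8). Hence
$$L_\nu x(s_n)\ge-C\delta-o(1),\qquad\nu=\alpha,\,2\alpha .$$

By (20), a time $s\ge T_0$ contributes positively to $\rho(s_n)$ only if $-x(s_n)-\delta\le x(s)<-x(s_n)$. At such a time $-B_f(x(s),x(s_n))\le C\delta$. Also $|x(s)-x(s_n)|\ge\bar x$, so by (1) the distance $s_n-s$ is bounded below independently of $n$ and $\delta$. Thus $\rho(s_n)\le C\delta+o(1)$.

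Now (19) gives $b\bar x\le C\delta$ with $C$ independent of $\delta$, a contradiction. ∎

We now turn to the adaptive loop.

**Theorem 3:** *Let $0<\alpha<1$, $T>0$ and $\theta_1\in\mathbb R^2$. Fix $\epsilon$ and any positive gains in (5)–(6), and let all initial estimates be zero. Put $\phi_1(x_1)=(\cos x_1,\sin x_1)^{\mathrm T}$ and $\theta_2=1$. There exist a smooth scalar function $\phi_2(x_1)$ with*
$$|\phi_2(x_1)|\le C(1+|x_1|)^{(1-\alpha)/2},$$
*a continuous compactly supported $d$, and an initial state such that the adaptive loop has $x_1(t)\to\infty$ as $t\uparrow T$.*

If regressors of equal length are required, as in [1], append a zero entry to $\phi_2$.

*Proof:* We prescribe $x_1$ and show that the controller supplies more force than this motion needs. We then choose $\phi_2$ to absorb the excess.

*Step 1: The trajectory.* Put $\tau=T-t$, $m=\alpha+\alpha^2$ and $\beta=(m+\alpha)/(1-\alpha)$. Then $\beta>2\alpha$ and
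$$m=\beta-\alpha-\alpha\beta,\qquad0<m-\alpha<\min\{\alpha,\alpha\beta\}. \tag{21}$$
Let $X$ be smooth and nondecreasing on $[0,T)$, zero near $0$, and equal to $\tau^{-\beta}$ on $[T/2,T)$. Set
$$x_1=X,\qquad x_2=\mathcal DX-\phi_1(X)^{\mathrm T}\theta_1 .$$
The formulas of Section 2.2 now determine $p,z,k,q,\hat\rho,\hat D$ in turn, without reference to $\phi_2$. These functions and $\mathcal Dx_2$ are continuous on $[0,T)$ and smooth on $(0,T)$.

Identify $\mathbb R^2$ with $\mathbb C$, so that $\phi_1(X)=e^{iX}$. All asymptotic statements below refer to $t\uparrow T$.

The beta integral gives two facts. First, $I^\alpha\tau^{-s}=O(\tau^{\alpha-s})$ for $s>\alpha$. Second, for $s>0$, $\mathcal D\tau^{-s}$ equals $\Gamma(s+\alpha)\Gamma(s)^{-1}\tau^{-s-\alpha}$ plus a function smooth on $(0,T]$. In addition, (2) and the bound
$$|e^{iX(t)}-e^{iX(s)}|\le\min\{2,\ C\tau^{-\beta-1}(t-s)\}$$
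give $\mathcal De^{iX}=O(\tau^{-\alpha(\beta+1)})$. With $C_\beta=\Gamma(\beta+\alpha)/\Gamma(\beta)$, we obtain
$$x_2=C_\beta\tau^{-\beta-\alpha}+O(1),\qquad\mathcal Dx_2=O(\tau^{-\beta-2\alpha}).$$

*Step 2: The estimates.* Lemma 5 with $s=\beta$ gives
$$p=\gamma_1(i\beta)^{-\alpha}\tau^{-m}e^{iX}+O(1).$$
Since $k=c_1+\operatorname{Im}(e^{-iX}p)$,
$$k=-k_0\tau^{-m}+O(1),\qquad k_0=\gamma_1\beta^{-\alpha}\sin(\pi\alpha/2)>0 .$$
Also $z=C_\beta\tau^{-\beta-\alpha}+O(\tau^{-\beta})$. Hence $\hat\rho$ and $\hat D$ are $O(\tau^{-\beta})$, and
$$zk=-k_0C_\beta\tau^{-\beta-\alpha-m}+O(\tau^{-\beta-m}).$$
In $q=\gamma_2I^\alpha(zke^{iX})$, apply Lemma 5 to the leading term and bound the remainder by its absolute value. By (21),
$$q=O(\tau^{-\beta-m+\alpha\beta})+O(\tau^{-\beta-m+\alpha})=o(\tau^{-\beta-\alpha}).$$

Let $u_0$ be the right side of (5) without the term $-\phi_2\hat\theta_2$, and put $P=u_0-\mathcal Dx_2$. Since $m>\alpha$,
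$$P=-k(x_2+\phi_1^{\mathrm T}q)+O(\tau^{-\beta-2\alpha})=k_0C_\beta\tau^{-\beta-\alpha-m}(1+o(1)). \tag{22}$$
Choose $T/2<t_1<t_2<T$ such that $z>0$ and $P>0$ on $[t_1,T)$.

*Step 3: The second regressor.* Let $0\le\chi\le1$ be smooth, zero on $[0,t_1]$ and one on $[t_2,T)$. Then $Z=\gamma_2\chi zP$ is smooth and nonnegative. Consider
$$\xi=1+I^\alpha(Z/\xi). \tag{23}$$
Replace $1/\xi$ by a positive smooth Lipschitz function that agrees with it for $\xi\ge1/2$. A contraction in a weighted supremum norm gives a unique solution on each compact subinterval of $[0,T)$. It satisfies $\xi\ge1$, so it solves (23).

This solution is smooth. Indeed, extend $Z$ by zero to negative times. Since $Z$ vanishes near $0$, for small $|h|$ the translate $\xi(\cdot+h)$ solves (23) with coefficient $Z(\cdot+h)$, and the fixed point depends smoothly on $h$.

Define
$$\hat\theta_2=1-\xi,\qquad d=(\chi-1)P,\qquad\phi_2(X(t))=-\frac{\chi(t)P(t)}{\xi(t)}\quad(t_1<t<T).$$
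Put $\phi_2=0$ on $(-\infty,X(t_1)]$ and $d=0$ on $[T,\infty)$. Then $\phi_2$ is smooth on $\mathbb R$, and $d$ is continuous and supported in $[0,t_2]$. By construction,
$$\mathcal D\hat\theta_2=\gamma_2z\phi_2,\qquad u+\phi_2\theta_2+d=u_0+\phi_2\xi+d=u_0-P=\mathcal Dx_2 .$$
Thus all of (4)–(6) hold on $[0,T)$, and $x_1=X\to\infty$.

*Step 4: Growth of $\phi_2$.* Let $n=\beta+(\alpha+m)/2$. On $[t_2,T)$ we have $Z\ge c\tau^{-2n-\alpha}$ and $\mathcal D\tau^{-n}\le C\tau^{-n-\alpha}$, with $c,C>0$. Choose $\delta>0$ such that $C\delta<c/\delta$ and $\delta\tau^{-n}<1$ on $[0,t_2]$.

At a first time where $\xi=\delta\tau^{-n}$, (3) would give $\mathcal D(\delta\tau^{-n})\ge\mathcal D\xi=Z/\xi$, and hence $C\delta\ge c/\delta$. Therefore $\xi>\delta\tau^{-n}$ throughout. By (22),
$$|\phi_2(X)|=O(\tau^{-(\alpha+m)/2})=O(X^{(1-\alpha)/2}).\qquad∎$$

*Remark 2:* The controller subtracts $\phi_1'^{\mathrm T}p\,\mathcal Dx_1+\phi_1^{\mathrm T}\mathcal Dp$. When $\phi_1$ rotates quickly and $\alpha=1$, these two terms cancel to leading order. For $\alpha<1$ the trajectory above makes the first term much larger than the second, with the sign that accelerates the rotation. By Remark 1, $\rho$ is unbounded on $[0,T)$.

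## 4 Examples

### 4.1 A Logarithmic Family

For $r\ge1$ let
$$f(x)=-\int_0^x\log^r(e+s^2)\,ds .$$
Then $H(x)$ is the mean over $[0,x]$ of the nondecreasing function $2rs^2(e+s^2)^{-1}\log^{r-1}(e+s^2)$. So $H$ is nondecreasing and comparable to $\log^{r-1}x$ for large $x$. Theorem 1 gives the following table.

| Exponent | Known-parameter loop |
|---|---|
| $r=1$ | With $d=0$, the static law with $c_1=c_2=96$ is globally stabilizing for every $\alpha$ |
| $1<r\le1+\alpha$ | For all gains, no solution escapes and some tend to infinity |
| $r>1+\alpha$ | For all gains, some solutions escape |

### 4.2 Polynomial Nonlinearities

**Corollary 1:** *Let $f$ be a polynomial of degree $N\ge2$.*

*(i) If $N$ is even, or the leading coefficient is negative, then the known-parameter loop has escaping solutions for every $\alpha\in(0,1)$ and all gains.*

*(ii) If $N$ is odd, the leading coefficient is positive and $\alpha\le1/2$, then all solutions of the static loop are bounded.*

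*Proof:* (i) Reversing the signs of $x$, $v$, $d$ and $\hat\rho$ replaces $f(x)$ by $-f(-x)$. So we may assume that the leading coefficient is negative. For large $x_*$, the Taylor coefficients $a_2,\dots,a_N$ of $-f$ at $x_*$ are positive. Then $H_{x_*}(y)=\sum_{j\ge2}(j-1)a_jy^{j-1}$, and Lemma 4 applies.

(ii) Write $B_f(y,x)=(y-x)^2Q(y,x)$, where $Q$ is a polynomial. As $|x|\to\infty$, the quotient $Q(sx,x)/x^{N-2}$ converges uniformly for $|s|\le1$ to a positive multiple of
$$\frac{s^N-1-N(s-1)}{(s-1)^2}.$$
This polynomial is positive on $[-1,1]$. Since $N-1$ is even, Theorem 2(i) applies. ∎

The second-order example of [1] has $f(x)=-0.4x^2$ and $\alpha=0.95$. With the parameter estimates fixed at their true values, it has escaping solutions for all $c_1,c_2,\lambda,\eta$. This does not conflict with the simulations in [1], which concern particular trajectories of the adaptive loop.

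For $\alpha\le1/2$ and $d=0$, the static controller globally stabilizes the plant with the destabilizing term $f=+x^3$, by Theorem 2. With the dissipative term $f=-x^3$, the same design produces finite escape.

## 5 Conclusion

For two-stage plants with known parameters, odd $f$ and nondecreasing $H$, the chain-rule error can be overcome by gain exactly when $H$ is bounded. It causes finite escape exactly when $\mathcal O(H)<\infty$, and the adaptive terms $\hat\rho$ and $\hat D$ move neither threshold. With full parameter adaptation, escape can occur even when the plant nonlinearities are sublinear.

Two questions remain open. We do not know whether Theorem 2 holds for $1/2<\alpha<1$. Also, the plant in Theorem 3 is constructed for the given gains, and we have not decided whether the adaptive loop is bounded for polynomial regressors.

## References

[1] X. Li, C. Wen, Y. Zou, Adaptive backstepping control for fractional-order nonlinear systems with external disturbance and uncertain parameters using smooth control, arXiv:2002.00162, 2020.

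[2] N. Aguila-Camacho, M. A. Duarte-Mermoud, J. A. Gallegos, Lyapunov functions for fractional order systems, *Commun. Nonlinear Sci. Numer. Simul.* 19, 2014.

[3] H. T. Tuan, H. Trinh, Stability of fractional-order nonlinear systems by Lyapunov direct method, *IET Control Theory Appl.* 12, 2018.

[4] Z. Shi, H.-C. Zhou, A weakly singular Volterra integral equation and the fractional Lyapunov asymptotic stability theorem, arXiv:2611.25694, 2026.

[5] H. Liu, Y. Pan, S. Li, Y. Chen, Adaptive fuzzy backstepping control of fractional-order nonlinear systems, *IEEE Trans. Syst. Man Cybern. Syst.* 47, 2017.

[6] G. Jumarie, Modified Riemann–Liouville derivative and fractional Taylor series of nondifferentiable functions further results, *Comput. Math. Appl.* 51, 2006.

[7] C.-S. Liu, Counterexamples on Jumarie's two basic fractional calculus formulae, *Commun. Nonlinear Sci. Numer. Simul.* 22, 2015.

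[8] V. E. Tarasov, On chain rule for fractional derivatives, *Commun. Nonlinear Sci. Numer. Simul.* 30, 2016.

[9] W. Mydlarczyk, A condition for finite blow-up time for a Volterra integral equation, *J. Math. Anal. Appl.* 181, 1994.

[10] Y. Feng, L. Li, J.-G. Liu, X. Xu, Continuous and discrete one dimensional autonomous fractional ODEs, arXiv:1703.02636, 2017.

[11] G. Vainikko, Which functions are fractionally differentiable?, *Z. Anal. Anwend.* 35, 2016.

[12] R. Zacher, Boundedness of weak solutions to evolutionary partial integro-differential equations with discontinuous coefficients, *J. Math. Anal. Appl.* 348, 2008.

[13] K. Diethelm, *The Analysis of Fractional Differential Equations*, Springer, 2010; R. Gorenflo, A. A. Kilbas, F. Mainardi, S. V. Rogosin, *Mittag-Leffler Functions, Related Topics and Applications*, Springer, 2014.

[14] G. Gripenberg, S.-O. Londen, O. Staffans, *Volterra Integral and Functional Equations*, Cambridge University Press, 1990.

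[15] A. Erdélyi, *Asymptotic Expansions*, Dover, 1956.
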